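\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gB}{\mathcal{B}}
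\newcommand{\gU}{\mathcal{U}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{How Much Must a Diffusion Prior Be Told About the Operator?\\
Input Length versus Oracle Calls in Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted-particle methods turn a pretrained diffusion model into a consistent posterior sampler, but may need exponentially many model calls. We ask whether another noising process can remove this cost. We treat the model as a black-box denoising oracle for an arbitrary noising process, which may be learned from the prior, and limit the length $B$ of its input. For linear inverse problems in $\R^n$ with Gaussian noise we prove two results. First, take any family of operators whose nonzero singular values are bounded above and below, and priors with a sub-Gaussian-type tail. For budgets $T$ above a fixed polynomial, the input length needed to reach total variation error $1/n$ with $T$ calls is the metric entropy of the family at Frobenius radius $\Theta(\sqrt{\log T})$, up to $O(n\log n+\log T)$. For projections of rank $m$ proportional to $n$, polynomially many calls need $B=(\frac12+o(1))\,m(n-m)\log n$ nats, and this is enough. Second, take a randomly rotated bounded operator and priors of normalized power. Among all noising processes with $B=o(n^2)$ and subexponentially many learned parameters, isotropic Gaussian noise at a single level attains the best worst-case exponent for the number of calls. We compute this exponent. Below it, some prior forces every sampler to do no better than the Wiener filter, although a true posterior sample recovers the signal exactly. The lower bounds use no complexity assumption.
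\end{abstract}

\section{Introduction}

A Bayesian inverse problem asks for a sample of a signal $x$ given a noisy measurement $y$. Diffusion models are attractive priors for this task because they promise \emph{zero-shot} use: one network is trained on clean signals, and the measurement operator is chosen later. Current methods fall into two groups.

\begin{enumerate}
\item Methods that keep the operator outside the network. Some guide the reverse process heuristically \citep{chung2023}. Others correct the guidance with weighted particles \citep{wu2023,skreta2025,chen2025}. In particular, the Approximation-Free Diffusion Posterior Sampler (AFDPS) of \citet{chen2025} simulates an exact equation for the tilted prior, and is shown to converge as the ensemble grows. No polynomial bound on the ensemble size can be expected in general, since posterior sampling from Gaussian scores is hard \citep{gupta2024,bruna2024,moitra2026}.
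\item Methods that put the operator inside the network, for example by training a denoiser for an operator-dependent noise covariance \citep{mammadov2026}. These need few calls, but the training must anticipate the operator.
\end{enumerate}

\citet{chen2025} observe that their construction is not tied to Gaussian noise. They propose carrying it over to L\'evy processes, continuous-time Markov chains, latent diffusions and general denoising Markov models \citep{benton2024,holderrieth2025}. The choice can matter a great deal: inpainting is immediate for a model that can undo masking. The hardness results above do not range over all such choices. This leaves a basic question.

\begin{center}
\emph{Can some noising process make zero-shot posterior sampling efficient,\\ or must the model be told the operator?}
\end{center}

Some restriction is needed for the question to have content, because ``draw an operator, measure the signal, and reveal both'' is itself a noising process. What separates the two groups of methods is how much the network reads. A noisy image with a time stamp takes $O(n\log n)$ bits at polynomial precision, while a dense operator has order $n^2$ entries. We therefore allow every noising process and every sampler, and study the trade-off between the input length $B$ and the number of calls $T$. A call returns an exact sample from the denoising distribution (Definition~\ref{def:scheme}).

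\paragraph{Our Contributions.}
\begin{itemize}
\item We determine \textbf{the input length required by any family of well-conditioned linear operators}. For priors with a sub-Gaussian-type tail, error $1/n$ and $T$ above a fixed polynomial, it is the metric entropy of the family at radius $\Theta(\sqrt{\log T})$, up to $O(n\log n+\log T)$ (Theorem~\ref{thm:entropy}). Passing a rounded operator to the model and correcting by rejection is therefore optimal in this sense.
\item For projections of rank $m=\lfloor\alpha n\rfloor$, normalized priors and error $1/n$, we obtain \textbf{the trade-off from polynomial to exponential budgets}: $B=\frac12m(n-m)\log(n/\log T)+O(n^2)$ (Corollary~\ref{cor:grass}). No noising process with an image-sized state gives an efficient sampler for this family.
\item We prove that \textbf{isotropic Gaussian noise has the best worst-case query exponent among all noising processes with $B=o(n^2)$}, for randomly rotated bounded operators and normalized priors (Theorem~\ref{thm:gauss}). The competing processes may have $e^{o(n)}$ parameters learned from the prior.
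\end{itemize}
These are worst-case statements about black-box access. They do not assert that priors of natural images are hard.

\section{Preliminaries}

\subsection{Linear Inverse Problems}

We observe
\begin{equation}\label{eq:model}
y=Ax+z,\qquad x\sim p,\qquad z\sim\gN(0,\Id),
\end{equation}
with the noise level absorbed into $A$. Rotating $y$, and adding or deleting coordinates of pure noise, gives an equivalent problem. So we take $A$ to be $n\times n$, and may replace it by $(A^\top A)^{1/2}$. When $A$ is random, it is independent of $(x,z)$ and known to the sampler.

The Gaussian prior $\gamma=\gN(0,\Id)$, with density $\varphi$, serves as a reference. We write $\PP_0$ and $\E_0$ when $(A,x,y)$ follows \eqref{eq:model} with $x\sim\gamma$. Given $A$, the measurement then has the density $g_A$ of $\gN(0,\Id+AA^\top)$, and the posterior is
\[
\pi_{A,y}=\gN(\Sigma A^\top y,\Sigma),\qquad \Sigma=(\Id+A^\top A)^{-1}.
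\]
Put $\Lambda(x)=\Lambda_{A,y}(x)=\varphi(y-Ax)/g_A(y)$, which is the density of $\pi_{A,y}$ with respect to $\gamma$. Writing $p(f)=\int f\,dp$, the posterior for a general prior is $q_{A,y}=\Lambda p/p(\Lambda)$. At the true signal,
\begin{equation}\label{eq:info}
\log\Lambda(x)=I_A+\tfrac12\big(y^\top(\Id+AA^\top)^{-1}y-|z|^2\big),\qquad I_A=\tfrac12\log\det(\Id+A^\top A).
\end{equation}
Under $\PP_0$ and given $A$, this has mean $I_A$ and variance $\tr(\Id-\Sigma)\le\min\{n,2I_A\}$.

\subsection{Pretrained Models for General Noising Processes}

A network input $u$ records a time, a noisy state and any side information, to finite precision. The noising process enters only through the likelihood $\ell_u(x)$ of seeing $u$ when the clean signal is $x$. We let these functions be arbitrary.

\begin{definition}[Scheme]\label{def:scheme}
A \emph{$(B,W,T)$-scheme} consists of:
\begin{enumerate}
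\item finite sets $\gU$ of inputs and $\Omega$ of parameters, with $\log|\gU|\le B$ and $\log|\Omega|\le W$;
\item bounded functions $\ell_u^\omega:\R^n\to[0,\infty)$, for $u\in\gU$ and $\omega\in\Omega$;
\item a training rule that assigns a parameter $\omega=\omega(p)$ to each prior;
\item a randomized sampler that receives $(\omega,A,y)$, makes at most $T$ adaptive calls, and outputs $\hat x\in\R^n$.
\end{enumerate}
A call at $u$ returns a fresh sample from the denoising distribution $p_u=\ell^\omega_up/p(\ell^\omega_u)$, together with an independent exponential waiting time of rate $p(\ell^\omega_u)$. If the rate is zero, it returns only an infinite waiting time. With $\hat q_{A,y}$ the law of the output, the error is
\[
\err(p,A)=\E_y\TV(\hat q_{A,y},q_{A,y}),\qquad y\text{ drawn from \eqref{eq:model}}.
\]
\end{definition}

Computation between calls is free. Thus guidance, weights, resampling, correctors and restarts are all allowed. The waiting times let the sampler estimate the density of the noisy state. The parameter $\omega$ may hold a latent encoder and decoder, a learned noise schedule or a guidance network. We omit $\omega$ when $W=0$.

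\begin{remark}[Score networks]\label{rem:network}
Denoising score matching and generator matching train a network to output $p_u(f_u)$ for a known target $f_u$ with values in $\R^d$. Suppose the entries of $f_u$ are bounded by $b$ on the support of $p$. Replace each output by a cached average over $O(b^2\eta^{-2}(B+\log(dn)))$ calls. By Hoeffding's inequality, this defines a network that is entrywise $\eta$-accurate on all of $\gU$, except with probability $n^{-2}$. Our lower bounds therefore apply, with this overhead, to any sampler that works for every $\eta$-accurate network. The overhead is polynomial when $B$, $\log d$ and $b/\eta$ are.
\end{remark}

\section{Methodology}\label{sec:method}

This section describes the two samplers that match our lower bounds. They share one outline.

\subsection{Algorithm Outline}

\paragraph{Stage I: Choose an envelope.} Given $(A,y)$, select inputs $u_1,\dots,u_J$ and a constant $a>0$, possibly using some calls. Set $h=a\sum_j\ell_{u_j}$. The aim is to have $h\ge\Lambda$ on most of the posterior while keeping $p(h)$ small.

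\paragraph{Stage II: Race and reject.} Call each $u_j$ once. Repeatedly take the unread reply whose cumulative waiting time is smallest, and call its input again. Accept its sample $X$ with probability $\one\{h(X)\ge\Lambda(X)\}\Lambda(X)/h(X)$. Output the first accepted sample. If none of the first $S$ proposals is accepted, or no reply ever arrives, output $0$.

\begin{lemma}\label{lem:envelope}
Stage II makes at most $J+S$ calls. Its error, averaged over $A$ if $A$ is random, is at most
\[
2\,\PP\big(h(x)<\Lambda(x)\big)+\frac2S\,\E_0\,p(h).
\]
In the first term $(x,y)$ follows \eqref{eq:model}. In the second, Stage I still calls the oracle of $p$, but $(A,y)$ is drawn from $\PP_0$.
\end{lemma}

The proof is in Appendix~\ref{app:method}.

\subsection{Two Envelopes}

The first sampler tells the model the operator approximately. Let $\gF_{\rm net}$ be a finite set of operators.

\begin{algorithm}[Rounded operator]\label{alg:round}
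The inputs are pairs $u=(A',w)$ with $A'\in\gF_{\rm net}$ and $w\in n^{-2}\mathbb{Z}^n\cap[-n,n]^n$, and $\ell_u(x)=\varphi(w-A'x)$. If $|y|>n$, take $h=0$. Otherwise let $A'$ be the net point nearest to $A$ and $w$ the grid point nearest to $y$, and take $h=\sqrt T\,\ell_{(A',w)}/g_A(y)$. Run Stage II with $S=T-1$.
\end{algorithm}

The second sampler uses only isotropic Gaussian noise. Let $A=A_0O^\top$ with $A_0$ diagonal and $O$ orthogonal. Write $\Sigma_0=(\Id+A_0^2)^{-1}=\diag(v_1,\dots,v_n)$ and $c_0=\Sigma_0A_0y$. Define $D$, $\theta\in(0,\max_iv_i]$ and $R$ by
\begin{equation}\label{eq:water}
D=\Big(\prod_{i=1}^nv_i\Big)^{1/n},\qquad \sum_{i=1}^n\min\{v_i,\theta\}=nD,\qquad R=\frac12\sum_{i=1}^n\Big(\log\frac{v_i}{\theta}\Big)_+ .
\end{equation}
The level $\theta$ exists by the AM--GM inequality. The number $R$ is the rate--distortion function of $\gN(0,\Sigma_0)$ at distortion $D$ per coordinate. We have $e^{I_A}=D^{-n/2}$ and
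\begin{equation}\label{eq:Rbounds}
\tfrac12(\tr\Sigma_0-nD)\le R\le I_A .
\end{equation}
The first inequality follows from $v-\theta\le\log(v/\theta)$ for $\theta\le v\le1$, and the second from $D\le\theta\le1$.

\begin{algorithm}[Isotropic ensemble]\label{alg:iso}
Assume $D<1$. Fix $\delta>0$ and put $\sigma^2=D/(1-D)$. The inputs are the points $u\in n^{-1/2}\mathbb{Z}^n$ with $|u|\le n$, and $\ell_u(x)=e^{-|x-u|^2/2\sigma^2}$. Let $\gS_\delta(u)=\{x:||x-u|^2-n\sigma^2|\le\delta n\}$.
\begin{enumerate}
\item For $j\le J=\lceil e^{R+\delta n}\rceil$, draw $\xi_j\sim\gN(0,(\Sigma_0-\theta\Id)_+)$ independently and set $\tilde u_j=O(c_0+\xi_j)/(1-D)$.
\item Discard $j$ if $||\tilde u_j|^2-n/(1-D)|>\delta n$. Otherwise round $\tilde u_j$ to the nearest input $u_j$.
\item Call each remaining $u_j$ once. Keep $j$ only if the returned sample lies in $\gS_\delta(u_j)$.
\item Run Stage II on the kept inputs, with $a=\exp(I_A+\delta n+n/2+\delta n/2\sigma^2)$ and $S=T-2J$.
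\end{enumerate}
\end{algorithm}

Step 3 is what makes the cost bound uniform in the prior. It removes inputs whose denoising distribution is dominated by signals at the wrong distance.

\section{Theoretical Analysis}\label{sec:theory}

Fix a constant $L\ge3$. We use two conditions on priors and two on operators. Each result says which of them it needs.

\begin{assumption}[Normalized prior]\label{ass:norm}
The prior is supported on $\gX=\{x:||x|^2-n|\le n^{2/3}\}$.
\end{assumption}

\begin{assumption}[Spread prior]\label{ass:spread}
For every $n\times n$ matrix $\Delta$,
\[
p\big\{x:|\Delta x|>L\big(\|\Delta\|_F+\|\Delta\|_{\op}\sqrt{\log n}\big)\big\}\le n^{-2}.
\]
\end{assumption}

\begin{assumption}[Well-conditioned family]\label{ass:family}
$\gF$ is a nonempty set of symmetric $n\times n$ matrices with eigenvalues in $\{0\}\cup[1/L,L]$.
\end{assumption}

Neither condition on the prior involves smoothness or limits the number of modes. A prior is spread if $p(e^{\langle a,\cdot\rangle})\le e^{L^2|a|^2/8}$ for all $a$ \citep{hsu2012}. Assumption~\ref{ass:family} allows kernels of any dimension.

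Let $H(r)$ be the logarithm of the least number of Frobenius balls of radius $r$, centered in $\gF$, that cover $\gF$. Define $H_{\op}(r)$ in the same way with the norm $\sqrt n\|\cdot\|_{\op}$.

\begin{theorem}[Input length is the entropy of the operator family]\label{thm:entropy}
There are constants $c,C>0$, depending only on $L$, such that the following holds for $n\ge C$, every integer $T\ge n^C$, and every $\gF$ satisfying Assumption~\ref{ass:family}.
\begin{enumerate}
\item[(a)] Consider any $(B,W,T)$-scheme with $W\le T$ and
\[
B\le H\big(C\sqrt{\log T}\big)-8\log T .
\]
There are $A\in\gF$ and a prior $p$, both normalized and spread, with $\err(p,A)\ge c\min\{1,(\log T)/\sqrt n\}$.
\item[(b)] With a suitable net, Algorithm~\ref{alg:round} is a $(B,0,T)$-scheme with
\[
B=H\big(c\sqrt{\log T}\big)+4n\log n
\]
and $\err(p,A)\le1/n$ for every $A\in\gF$ and every spread prior. With $H_{\op}$ in place of $H$, the same holds for every normalized prior.
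\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:master} and~\ref{app:entropy}. Part (a) is not a count of the bits that the sampler can send. Over $T$ adaptive calls it could transmit the operator many times. The theorem says that this does not help: a \emph{single} input must be long enough to identify the operator. The reason is geometric. For a random discrete prior, each call exposes a region of signal space of small volume, and such a region can carry noticeable posterior mass for only $T^{O(1)}$ well-separated operators.

\begin{corollary}[Compressed sensing]\label{cor:grass}
Fix $\alpha\in(0,1)$ and $\kappa>0$. Let $m=\lfloor\alpha n\rfloor$, and let $\gF$ consist of the matrices $P/\kappa$ with $P$ an orthogonal projection of rank $m$. Let $B^*(T)$ be the least $B$ for which some $(B,W,T)$-scheme with $W\le T$ has error at most $1/n$ for all $A\in\gF$ and all normalized priors. Then, for large $n$ and uniformly over $n^C\le T\le e^n$,
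\[
B^*(T)=\frac{m(n-m)}2\log\frac{n}{\log T}+O(n^2),
\]
where the constants depend only on $\alpha$ and $\kappa$.
\end{corollary}

The corollary leaves the constant in the exponent of $T$ undetermined when the input is short. This is the regime of image-sized noisy states, and different noising processes might conceivably have different exponents there. Our second theorem identifies the best one.

\begin{assumption}[Randomly rotated operator]\label{ass:rot}
$A=A_0O^\top$, where $O$ is Haar distributed on the orthogonal group, $A_0$ is a known diagonal matrix with entries in $[0,L]$, and $D\le1-1/L$.
\end{assumption}

The bound on $D$ says that the measurement carries order $n$ nats. The scheme may depend on $A_0$ but is fixed before $O$ is drawn.

\begin{theorem}[Gaussian noise is optimal among short inputs]\label{thm:gauss}
Let Assumption~\ref{ass:rot} hold, let $R$ be given by \eqref{eq:water}, fix $\epsilon>0$, and let $n\to\infty$.
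\begin{enumerate}
\item[(a)] Consider any sequence of $(B,W,T)$-schemes with $B=o(n^2)$, $W\le e^{o(n)}$ and $1\le T\le e^{R-\epsilon n}$. There are normalized priors $p$ with $\E_A\err(p,A)\to1$. For these priors an exact posterior sample equals $x$ with probability tending to one, whereas
\[
\PP\big(|\hat x-x|^2\ge\tr\Sigma_0-\epsilon n\big)\to1 .
\]
\item[(b)] For small enough $\delta=\delta(\epsilon,L)$, Algorithm~\ref{alg:iso} is an $(O(n\log n),0,\lceil e^{R+\epsilon n}\rceil)$-scheme, and $\E_A\err(p,A)\to0$ uniformly over normalized priors.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. The quantity $\tr\Sigma_0$ is, up to $o(n)$, the squared error of the Wiener filter $\Sigma A^\top y$, which uses no model at all. So the worst case passes, at $\log T=R+o(n)$, from a model that is useless for reconstruction to one that yields accurate posterior samples. The key step is Lemma~\ref{lem:cylinder}: against a randomly rotated posterior, a dictionary of $e^{o(n^2)}$ arbitrary sets does no better, to exponential order, than Euclidean balls of the same volume.

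\section{Examples}

\paragraph{Dense measurements.} By Corollary~\ref{cor:grass}, a large enough polynomial budget needs $(\frac12+o(1))m(n-m)\log n$ nats per input, and $B=O(n^2)$ forces $T=e^{\Omega(n)}$. If a small constant error is acceptable, Theorem~\ref{thm:entropy}(a) with $T=\lceil e^{\sqrt n}\rceil$ still requires $\frac14m(n-m)\log n-O(n^2)$ nats of any scheme with polynomial $W$ and $T$. For a uniformly random projection with $m=\alpha n$, put $v=\kappa^2/(1+\kappa^2)$. Then \eqref{eq:water} gives
\[
R=\frac{n-m}{2}\log\frac{1-\alpha}{v^\alpha-\alpha v}.
\]
At $\alpha=1/2$ and $\kappa^2=0.2$, the noise variance in the imaging experiments of \citet{chen2025}, this is $R\approx0.108\,n$, compared with $I_A\approx0.448\,n$.

\paragraph{General spectra.} By \eqref{eq:Rbounds}, $R$ is of order $n$ whenever the empirical distribution of the $v_i$ converges to something other than a point mass. It vanishes for isotropic denoising. Through Remark~\ref{rem:network}, Theorem~\ref{thm:gauss}(a) limits AFDPS and its proposed extensions alike, as long as their inputs have length $o(n^2)$ and both the overhead and $W$ are $e^{o(n)}$.

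\paragraph{Masks and blurs.} Operators that are diagonal in one fixed basis have $H_{\op}(1)=O(n\log n)$. The proof of Theorem~\ref{thm:entropy}(b) uses only $0\preceq A\preceq L\Id$. So for inpainting, and for deblurring with periodic boundary conditions, inputs of length $O(n\log n)$ and polynomially many calls suffice for every normalized prior. These families are small enough to be built into the noising process.

\section{Discussion and Conclusion}

In the oracle model, the noising process helps with a family of well-conditioned linear problems to the extent that its input can encode the operator. When a randomly rotated operator does not fit in the input, no noising process improves on the worst-case exponent of ordinary Gaussian diffusion.

The results have limits. The hard priors are random codebooks with long descriptions, and the bounds do not cover algorithms that inspect a complete description of the prior or exploit arbitrarily precise network outputs. The upper bounds count ideal denoising calls and do not account for training or discretization error. Natural next questions are the exact exponent when $B$ is a constant multiple of $n^2$, the constant between $\frac14$ and $\frac12$ for polynomial budgets at constant error, and the right notion of entropy for nonlinear operators.

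\begin{thebibliography}{99}\small

\bibitem[Andoni et~al.(2017)]{andoni2017}
A.~Andoni, T.~Laarhoven, I.~Razenshteyn, and E.~Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. \emph{SODA}, 2017.

\bibitem[Benton et~al.(2024)]{benton2024}
J.~Benton, Y.~Shi, V.~De~Bortoli, G.~Deligiannidis, and A.~Doucet. From denoising diffusions to denoising Markov models. \emph{J. R. Stat. Soc. B}, 2024.

\bibitem[Bruna and Han(2024)]{bruna2024}
J.~Bruna and J.~Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745, 2024.

\bibitem[Chazelle(1989)]{chazelle1989}
B.~Chazelle. Lower bounds on the complexity of polytope range searching. \emph{J. Amer. Math. Soc.}, 1989.

\bibitem[Chen et~al.(2025)]{chen2025}
H.~Chen, Y.~Ren, M.~R. Min, L.~Ying, and Z.~Izzo. Solving inverse problems via diffusion-based priors: an approximation-free ensemble sampling approach. arXiv:2506.03979, 2025.

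\bibitem[Chung et~al.(2023)]{chung2023}
H.~Chung, J.~Kim, M.~T. McCann, M.~L. Klasky, and J.~C. Ye. Diffusion posterior sampling for general noisy inverse problems. \emph{ICLR}, 2023.

\bibitem[Chung et~al.(2020)]{chung2020}
K.-M. Chung, S.~Guo, Q.~Liu, and L.~Qian. Tight quantum time-space tradeoffs for function inversion. \emph{FOCS}, 2020.

\bibitem[Cover and Thomas(2006)]{cover2006}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Dann et~al.(2016)]{dann2016}
S.~Dann, G.~Paouris, and P.~Pivovarov. Bounding marginal densities via affine isoperimetry. \emph{Proc. London Math. Soc.}, 2016.

\bibitem[Devroye et~al.(1996)]{devroye1996}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Gupta et~al.(2024)]{gupta2024}
S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price, and Z.~Xun. Diffusion posterior sampling is computationally intractable. \emph{ICML}, 2024.

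\bibitem[Holderrieth et~al.(2025)]{holderrieth2025}
P.~Holderrieth et~al. Generator matching: generative modeling with arbitrary Markov processes. \emph{ICLR}, 2025.

\bibitem[Hsu et~al.(2012)]{hsu2012}
D.~Hsu, S.~M. Kakade, and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 2012.

\bibitem[Impagliazzo(2011)]{impagliazzo2011}
R.~Impagliazzo. Relativized separations of worst-case and average-case complexities for NP. \emph{CCC}, 2011.

\bibitem[Maddison et~al.(2014)]{maddison2014}
C.~J. Maddison, D.~Tarlow, and T.~Minka. A* sampling. \emph{NeurIPS}, 2014.

\bibitem[Mammadov et~al.(2026)]{mammadov2026}
A.~Mammadov, O.~Kara, K.~Oktay, I.~Azangulov, A.~K. Akan, H.~Chung, J.~M. Rehg, and Y.~W. Teh. Exact posterior score estimation for solving linear inverse problems. arXiv:2606.17048, 2026.

\bibitem[Moitra et~al.(2026)]{moitra2026}
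A.~Moitra, A.~Risteski, and D.~Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026.

\bibitem[Pajor(1998)]{pajor1998}
A.~Pajor. Metric entropy of the Grassmann manifold. In \emph{Convex Geometric Analysis}, MSRI Publications 34, 1998.

\bibitem[Skreta et~al.(2025)]{skreta2025}
M.~Skreta et~al. Feynman--Kac correctors in diffusion: annealing, guidance, and product of experts. \emph{ICML}, 2025.

\bibitem[Szarek(1982)]{szarek1982}
S.~J. Szarek. Nets of Grassmann manifold and orthogonal group. In \emph{Proceedings of Research Workshop on Banach Space Theory}, University of Iowa, 1982.

\bibitem[Wu et~al.(2023)]{wu2023}
L.~Wu, B.~L. Trippe, C.~A. Naesseth, D.~M. Blei, and J.~P. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. \emph{NeurIPS}, 2023.

\bibitem[Xun et~al.(2025)]{xun2025}
Z.~Xun, S.~Gupta, and E.~Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. \emph{NeurIPS}, 2025.

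\bibitem[Xun and Price(2026)]{xun2026}
Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

\end{thebibliography}

\appendix

\section{Related Work and Notation}

\subsection{Related Work}

\paragraph{Hardness of posterior sampling.} The closest results are those of \citet{gupta2024}, \citet{bruna2024} and \citet{moitra2026}. They start from Gaussian scores and derive hardness from one-way functions, Ising models and \textsc{Partition}, respectively. Their hard priors have short descriptions, which ours do not. Our bounds are unconditional, range over all noising processes, and come with matching algorithms. \citet{xun2026} prove score-query lower bounds for unconditional sampling. \citet{xun2025} give polynomial-time posterior samplers under log-concavity assumptions on the prior.

\paragraph{Operator-aware models.} \citet{mammadov2026} express the posterior score through a denoiser for an operator-dependent covariance. Algorithm~\ref{alg:round} is an idealized method of this kind, and Theorem~\ref{thm:entropy}(a) is a converse to it.

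\paragraph{Sources of the techniques.} The hard prior is a Shannon random codebook, and step 1 of Algorithm~\ref{alg:iso} is the random covering of rate--distortion theory \citep{cover2006}. Racing Poisson processes is a standard sampling device \citep{maddison2014}. Bounding how many queries one stored set can serve is the strategy of range-searching lower bounds \citep{chazelle1989} and of the list-of-points model \citep{andoni2017}. Our overlap estimate is in the spirit of the Johnson bound for codes. Removing prior-dependent advice by running many instances follows \citet{impagliazzo2011} and \citet{chung2020}. Lemma~\ref{lem:cylinder} was suggested by the Busemann--Straus moment inequality for random sections and its functional form \citep{dann2016}, though its proof uses neither.

\subsection{Notation}

Logarithms are natural, $|\cdot|$ is the Euclidean norm of a vector, and $\vol$ is Lebesgue measure in the subspace at hand. Positive parts and minima of diagonal matrices are taken entrywise. All maps are assumed measurable. Unless stated otherwise, constants in $O(\cdot)$ depend only on $L$, and $n$ is large.

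\section{Supplementary Proofs for Section~\ref{sec:method}}\label{app:method}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Condition on $(A,y)$ and on Stage I. Write $q=q_{A,y}$ and $\gC=\{h\ge\Lambda\}$. If $q(\gC)<1/2$, the total variation error is at most $1\le2q(\gC^c)$. Assume then that $q(\gC)\ge1/2$, so that $p(h)>0$.

The replies at $u_j$ form a Poisson process of intensity $\ell_{u_j}(x)\,p(dx)\,dt$. By superposition, the proposals are independent with law $hp/p(h)$. Each is accepted with probability $\beta=p(\Lambda)q(\gC)/p(h)$, and an accepted proposal has law $q(\cdot\mid\gC)$. Since $(1-\beta)^S\le1/(S\beta)$, the error in both cases is at most
\[
2q(\gC^c)+\frac{2\,p(h)}{S\,p(\Lambda)}.
\]
Now average. Stage I is conditionally independent of $x$ given $(A,y)$, so $\E q(\gC^c)=\PP(x\notin\gC)$. Given $A$, the density of $y$ is $p(\Lambda_{A,y})g_A(y)$, so $\E[p(h)/p(\Lambda)]=\E_0p(h)$.
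\end{proof}

\section{Supplementary Proofs for Section~\ref{sec:theory}}

\subsection{From Oracle Calls to Sets of Small Volume}\label{app:master}

Let $\nu=\gamma(\cdot\mid\gX)$. Since $\gamma(\gX^c)\le2e^{-n^{1/3}/8}$, we have $\nu\le2\gamma$. Both lower bounds use the random prior
\begin{equation}\label{eq:codebook}
p=\frac1N\sum_{j=1}^N\delta_{x_j},\qquad x_1,\dots,x_N\ \text{independent with law }\nu,
\end{equation}
and a random operator independent of $p$. The signal is $x=x_{j_*}$ for a uniform index $j_*$. Averaged over $p$, the law of $(A,x,y)$ is within $\gamma(\gX^c)$ of $\PP_0$ in total variation.

Let $x'$ be an exact posterior sample. Given $(j_*,A,x,y)$, the other atoms have law $\nu$, and $\nu(\Lambda)\le2$. Jensen's inequality gives
\begin{equation}\label{eq:ideal}
\PP(x'=x\mid A,x,y)\ge\frac{\Lambda(x)}{\Lambda(x)+2N}.
\end{equation}
Given $(p,A,y)$, both $x'$ and $\hat x$ are independent of $x$. Hence, for each $p$,
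\begin{equation}\label{eq:compare}
\TV\big(\mathrm{Law}(A,x,y,x'),\,\mathrm{Law}(A,x,y,\hat x)\big)=\E_A\err(p,A).
\end{equation}
It remains to bound the probability that a scheme finds $x$. The next proposition does so without reference to the noising process.

\begin{proposition}\label{prop:master}
Fix a $(B,W,T)$-scheme with $T\ge1$, a law for $A$, a radius $s\ge0$ and sets $\gE=\gE(A,y)\subset\R^n$. Put
\[
K=\lceil3(B+W+n+\log2T)\rceil,\qquad M=\lceil W\rceil+1 .
\]
Call $\phi:\R^n\to[0,1]$ \emph{small} if it vanishes off $\gX$ and $\gamma(\phi)\le K/N$. Suppose that every family $\Phi$ of at most $Te^B$ small functions satisfies
\[
\E_0\min\Big\{1,\ T\max_{\phi\in\Phi}\pi_{A,y}(\phi\one_\gE)\Big\}\le\delta_1,
\]
and that $\E_0\sup_{w}\pi_{A,y}\{x:|x-w|\le s\}\le\delta_2$. Then, for the prior \eqref{eq:codebook},
\[
\PP\big(x\in\gE,\ |\hat x-x|\le s\big)\le e\Big(4\delta_1+4\delta_2+\frac{3MKT}{N}\Big)+e^{-n}.
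\]
\end{proposition}

\begin{proof}
We may assume $MKT\le N/2$, since otherwise the bound exceeds one. Call the event on the left \emph{success}.

\emph{Step 1: Fix the oracle's randomness in advance.} Attach to each atom $x_j$, for each pair $(\omega,u)$, a unit-rate Poisson process $\Pi_{j,\omega,u}$ on $(0,\infty)$ and a uniform variable on $(0,1)$, all independent. The marked atoms $\zeta_1,\dots,\zeta_N$ are independent with a common law $\mu$. At $(\omega,u)$, let atom $j$ fire at the times $Nt/\ell_u^\omega(x_j)$ for $t\in\Pi_{j,\omega,u}$. Answer the $i$th call at $u$ with the atom that produces the $i$th firing and the time since the previous firing. Given $p$, these answers have the law required by Definition~\ref{def:scheme}.

\emph{Step 2: Replace calls by reports.} Fix $(\omega,u)$. Let $\tau\in(0,\infty]$ be the first firing time of a marked atom, and $F$ its distribution function under $\mu$. Use the attached uniform variable to choose $V$ uniformly in $[F(\tau-),F(\tau)]$. Then $V$ is uniform on $(0,1)$, and an atom with smaller $V$ first fires no later. For $i\le T$, define the \emph{slab}
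\[
\Gamma_{\omega,u,i}=\{\zeta:(i-1)K/N<V\le iK/N\}.
\]
It does not depend on $p$ and has $\mu$-measure $K/N$. Its \emph{report} lists the marked atoms in it, with their indices. By Chernoff's bound, every slab contains between $1$ and $2K$ atoms, except with probability $2Te^{B+W-K/3}\le e^{-n}$.

If the first $i$ slabs at $(\omega,u)$ are nonempty, their reports determine the first $i$ answers. Indeed, they contain at least $i$ atoms, and no other atom fires before all of these have fired. So, for each fixed $\omega$, we can simulate the sampler by requesting one report per call. Let the simulation abort if a report is empty or has more than $2K$ atoms. Let $P_\omega$ be its success probability given $\zeta_1,\dots,\zeta_N$. Whatever the training rule,
\begin{equation}\label{eq:advice}
\PP(\text{success})\le e^{-n}+\E\max_\omega P_\omega\le e^{-n}+\Big(\sum_\omega\E P_\omega^M\Big)^{1/M}.
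\end{equation}

\emph{Step 3: Repeated trials.} Fix $\omega$. The moment $\E P_\omega^M$ is the probability of success in all of $M$ trials that share the marked atoms but use independent indices $j_*$, operators, noises and coins. Condition on the history of fewer than $M$ successful trials. The history consists of those variables, the marked atoms $\zeta_{j_*}$ and all reports. It mentions at most $M(2KT+1)\le3MKT$ indices. The union $\Gamma$ of the requested slabs has $\mu(\Gamma)\le MKT/N\le1/2$. About an unmentioned atom, the history says only that it lies outside $\Gamma$. So these atoms are conditionally independent with law $\mu(\cdot\mid\Gamma^c)\le2\mu$.

In the next trial, $j_*$ has been mentioned with probability at most $3MKT/N$. Suppose it has not. Condition also on $j_*$, the coins and all other marked atoms. Consider the run in which atom $j_*$ is deleted from every report. Its requested slabs, at most $T$ of them, and its output $\hat x_0$ are now functions of $(A,y)$ alone; set $\hat x_0=0$ if it aborts. The true run agrees with this one unless $\zeta_{j_*}$ lies in one of those slabs. Success therefore implies one of two events:
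\begin{enumerate}
\item[(i)] $x\in\gE$ and $\zeta_{j_*}$ lies in one of those slabs;
\item[(ii)] $|\hat x_0-x|\le s$.
\end{enumerate}
Replacing the law of $\zeta_{j_*}$ by $\mu$, and then $\nu$ by $\one_\gX\gamma$, costs a factor of at most $4$. For a slab $\Gamma'$, let $\phi_{\Gamma'}(x)$ be $\one_\gX(x)$ times the probability that $x$, with fresh marks, lies in $\Gamma'$. These functions are small, and at most $Te^B$ of them belong to $\omega$. Under $\PP_0$, the signal has conditional law $\pi_{A,y}$. Thus (i) has probability at most $4\delta_1$, and (ii) at most $4\delta_2$.

It follows that $\E P_\omega^M\le(4\delta_1+4\delta_2+3MKT/N)^M$. Insert this in \eqref{eq:advice} and use $|\Omega|^{1/M}\le e$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy} and Corollary~\ref{cor:grass}}\label{app:entropy}

\begin{lemma}\label{lem:overlap}
Under Assumption~\ref{ass:family} there is $c_1=c_1(L)>0$ such that, for all $A,A'\in\gF$ and all $y,y'$,
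\[
\gamma\big(\min\{\Lambda_{A,y},\Lambda_{A',y'}\}\big)\le\exp\big(-c_1\|A-A'\|_F^2\big).
\]
\end{lemma}

\begin{proof}
The left side is at most the Hellinger affinity of $\pi_{A,y}$ and $\pi_{A',y'}$. This affinity is largest when the means agree, and then it equals $\prod_i(2\sqrt{\lambda_i}/(1+\lambda_i))^{1/2}$, where the $\lambda_i$ are the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. They lie in $[(1+L^2)^{-1},1+L^2]$. So the product is at most $\exp(-c'\sum_i(\lambda_i-1)^2)$ for some $c'(L)>0$. Since $\Sigma\preceq\Id$, the sum is at least $\|\Sigma-\Sigma'\|_F^2$.

Finally, $A=f(\Sigma)$ with $f(v)=\sqrt{1/v-1}$, and $f$ is Lipschitz on $\{1\}\cup[(1+L^2)^{-1},(1+L^{-2})^{-1}]$. If $(v_i,e_i)$ and $(v_j',e_j')$ are the eigenpairs of $\Sigma$ and $\Sigma'$, then
\[
\|f(\Sigma)-f(\Sigma')\|_F^2=\sum_{i,j}\big(f(v_i)-f(v_j')\big)^2\langle e_i,e_j'\rangle^2\le\mathrm{Lip}(f)^2\,\|\Sigma-\Sigma'\|_F^2 .\qedhere
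\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(a)]
Write $t=\log T$ and $r=C\sqrt t$. Take $C$ large, in particular $C\ge3$ and $c_1C^2\ge12$. The hypothesis gives $H(r)\ge8t$.

\emph{Step 1: Choose the operators.} Take a maximal subset of $\gF$ with pairwise Frobenius distances greater than $r$. It has at least $e^{H(r)}$ elements. Since $\|A\|_F^2\le2(1+L^2)I_A$, any element with $I_A\le21t$ has norm at most $r/2$. So there is at most one such element; discard it. Always $I_A\le nL^2/2$. By the pigeonhole principle, there are $I_0\ge20t$ and a subset $\gF_1$ with $I_A\in[I_0,I_0+1]$ on $\gF_1$ and
\[
|\gF_1|\ge e^{H(r)}/T\ge T^7e^B .
\]
Let $A$ be uniform on $\gF_1$.

\emph{Step 2: Choose the size of the codebook.} Put $d=2\sqrt{\min\{n,2I_0+2\}}$. By \eqref{eq:info} and Chebyshev's inequality, $\log\Lambda(x)\in[I_0-d,I_0+1+d]$ with $\PP_0$-probability at least $3/4$. This interval has length at most $5\sqrt n$ and starts above $10t$. Hence there is $b\ge10t$ such that the set $\gE=\{x:e^b\le\Lambda(x)\le Te^b\}$ satisfies
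\[
\PP_0(x\in\gE)\ge\eta:=\tfrac18\min\{1,t/\sqrt n\}.
\]
Let $N=\lfloor e^b\rfloor\ge T^{10}$. By \eqref{eq:ideal},
\begin{equation}\label{eq:idealA}
\PP(x\in\gE,\ x'=x)\ge\tfrac13\big(\eta-\gamma(\gX^c)\big).
\end{equation}

\emph{Step 3: A small function serves few operators.} The volume bound gives $B\le H(r)\le n^2\log(1+2L\sqrt n)$. As $T\ge n^3$ and $W\le T$, Proposition~\ref{prop:master} has $K\le4T$ and $M\le2T$.

Say that a small function $\phi$ \emph{serves} $A$ if $\pi_{A,y}(\phi\one_\gE)\ge T^{-2}$ for some $y$. Suppose that $\phi$ serves $k=T^5$ distinct operators $A_i\in\gF_1$, with witnesses $y_i$. Let $f_i=\Lambda_{A_i,y_i}\one_{\gE(A_i,y_i)}$, so $f_i\le Te^b$. Pointwise,
\[
\sum_if_i\le\max_if_i+\sum_{i<j}\min\{f_i,f_j\}.
\]
Integrate against $\phi\,d\gamma$ and apply Lemma~\ref{lem:overlap}:
\[
T^3=kT^{-2}\le Te^b\frac KN+k^2T^{-12}\le8T^2+T^{-2}.
\]
This is false. So each small function serves fewer than $T^5$ operators of $\gF_1$. A family of $Te^B$ small functions then serves at most a fraction $1/T$ of $\gF_1$. For every other operator, $T\max_\phi\pi_{A,y}(\phi\one_\gE)\le1/T$ for all $y$.

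Proposition~\ref{prop:master} thus applies with $\delta_1=2/T$, $s=0$ and $\delta_2=0$. It gives $\PP(x\in\gE,\hat x=x)\le30n^{-3}$. With \eqref{eq:idealA} and \eqref{eq:compare}, this yields $\E\err(p,A)\ge\eta/4$, the expectation being over $p$ and $A$.

\emph{Step 4: The prior is spread.} Gaussian concentration bounds the $\nu$-measure of each set in Assumption~\ref{ass:spread} by $2n^{-L^2/2}\le n^{-2}/2$. These sets are half-spaces in the entries of $xx^\top$, so they form a class of VC dimension at most $n^2+1$. By the Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{devroye1996}, the probability that $p$ and $\nu$ differ by more than $n^{-2}/2$ on one of them is at most
\[
8(N+1)^{n^2+1}\exp\big(-N/(128n^4)\big)\le e^{-n},
\]
because $N\ge n^{30}$. The prior is always normalized. So some normalized and spread $p$, and some $A\in\gF_1$, have $\err(p,A)\ge\eta/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(b)]
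Take $c\le1/(4L)$ and $C\ge16L^4$. Put $t=\log T$ and $r=c\sqrt t$, and let $\gF_{\rm net}$ be a smallest $r$-net of $\gF$ in the relevant norm. The grid has $(2n^3+1)^n\le e^{4n\log n}$ points, which gives the stated $B$.

Let $\Delta=A-A'$, so $\|\Delta\|_{\op}\le L$, and let $s=L(r+L\sqrt{\log n})$. In the spread case, $|\Delta x|\le s$ except with probability $n^{-2}$. In the normalized case, $|\Delta x|\le\sqrt2\,r\le s$ always. Given such an $x$, we have $\langle z,\Delta x\rangle\le2s\sqrt{\log n}$ except with probability $n^{-2}$. Also $|z|\le n$ and $|y|\le n$ except with probability $2n^{-2}$; for spread priors, use Assumption~\ref{ass:spread} with the identity matrix. Write $\rho=w-y$, so that $|\rho|\le n^{-3/2}$ and $w-A'x=z+\Delta x+\rho$. On these events,
\[
\log\frac{\varphi(y-Ax)}{\varphi(w-A'x)}=\langle z,\Delta x+\rho\rangle+\tfrac12|\Delta x+\rho|^2\le2s\sqrt{\log n}+s^2+2\le2s^2 .
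\]
Since $2s^2\le4L^2c^2t+4L^4\log n\le t/2$, we get $\PP(h(x)<\Lambda(x))\le4n^{-2}$.

A Riemann sum of mesh $n^{-2}$ for a one-dimensional unit-variance Gaussian density is at most $1+n^{-2}$. Therefore
\[
\E_0p(h)=\sqrt T\int\!\!\int_{|y|\le n}\varphi\big(w(y)-A'x\big)\,dy\,p(dx)\le\sqrt T\,(1+n^{-2})^n\le2\sqrt T .
\]
Lemma~\ref{lem:envelope} bounds the error by $8n^{-2}+4\sqrt T/(T-1)\le1/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grass}]
We use the entropy of the Grassmannian \citep{szarek1982,pajor1998}. There are absolute constants $c_2,C_2>0$ such that, for $0<\eta\le1$, the covering number of the rank-$m$ projections lies between $(c_2/\eta)^{m(n-m)}$ and $(C_2/\eta)^{m(n-m)}$. This holds at operator-norm radius $\eta$ and at Frobenius radius $\eta\sqrt{\min\{m,n-m\}}$. So for $r=O(\sqrt n)$, both $H(r)$ and $H_{\op}(r)$ equal $m(n-m)\log(\sqrt n/r)+O(n^2)$. Apply Theorem~\ref{thm:entropy} with $L=\max\{3,\kappa,1/\kappa\}$. The error in part (a) exceeds $1/n$ for large $n$.
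\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Under $\PP_0$, the measurement $y\sim\gN(0,\Id+A_0^2)$ is independent of $O$, and $\pi_{A,y}$ is the law of $O(c_0+\zeta)$ with $\zeta\sim\gN(0,\Sigma_0)$. The numbers $v_i$, $D$ and $\theta$ lie in $[(1+L^2)^{-1},1]$, and $\sigma$ is bounded above and below in terms of $L$. Define
\[
\rho_0=(2\pi eD)^{-n/2},\qquad G=(\Sigma_0^{-1}-\theta^{-1}\Id)_+,\qquad
\gK=\{\zeta:|\zeta|^2\le2n,\ \zeta^\top G\zeta\le\tr(G\Sigma_0)+n^{2/3}\}.
\]
Here $\rho_0$ is the typical value of the Lebesgue density of $\pi_{A,y}$. From \eqref{eq:water},
\begin{equation}\label{eq:G}
\tr(G\Sigma_0)=n-\frac{nD}{\theta},\qquad \det(G+\theta^{-1}\Id)^{-1/2}=\prod_i\min\{v_i,\theta\}^{1/2}=D^{n/2}e^{-R}.
\end{equation}

\begin{lemma}\label{lem:cylinder}
Let $k=o(n)$ be a positive integer. Uniformly over $c_0\in\R^n$ and over $\psi:\R^n\to[0,1]$ with $\int\psi\,dx\le1/\rho_0$,
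\[
\E_O\Big(\rho_0\int_\gK\psi\big(O(c_0+\zeta)\big)\,d\zeta\Big)^k\le e^{-k(R-o(n))}.
\]
\end{lemma}

\begin{proof}
Choose integers $b\to\infty$ with $bk=o(n)$. Round the entries of $G$ down to multiples of $1/b$, obtaining a matrix $G'$ with $O(b)$ eigenspaces. Define $\gK'\supset\gK$ by replacing $\zeta^\top G\zeta$ with $\zeta^\top G'\zeta$ and keeping the same upper bounds. Let $\zeta_1,\dots,\zeta_k$ be uniform on $\gK'$, independent of each other and of $O$. The moment is at most
\[
\E\prod_{j=1}^kY_j,\qquad Y_j=\rho_0\vol(\gK')\,\psi\big(O(c_0+\zeta_j)\big).
\]
Fix $j$. Let $V$ be the span of the components of $c_0,\zeta_1,\dots,\zeta_{j-1}$ in the eigenspaces of $G'$. Then $\dim V=O(bk)=o(n)$, and $G'$ preserves $V$ and $V^\perp$. Condition on $\zeta_1,\dots,\zeta_{j-1}$ and on the restriction of $O$ to $V$. This fixes $Y_1,\dots,Y_{j-1}$. It suffices to show that the conditional mean of $Y_j$ is at most $e^{-R+o(n)}$.

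Under this conditioning, $O$ is a uniformly random isometry from $V^\perp$ onto $(OV)^\perp$. So for $a\in V$ and $w\in V^\perp$, the conditional mean of $\psi(O(c_0+a+w))$ has the form $\bar\psi(a,|w|)$, where
\[
0\le\bar\psi\le1,\qquad \int_V\int_{V^\perp}\bar\psi(a,|w|)\,dw\,da=\int\psi\,dx\le1/\rho_0 .
\]
If $a+w\in\gK'$, then $a$ lies in the ball $\gB_V$ of radius $\sqrt{2n}$ in $V$, and $w$ lies in $\gC=\gK'\cap V^\perp$.

Let $\gB$ be the ball of radius $\sqrt{nD}$ in $V^\perp$. The set $\gC$ is convex and contains $0$, so the fraction of a centered sphere that lies in $\gC$ is nonincreasing in the radius. For spheres outside $\gB$, this fraction is therefore at most $\vol(\gC\cap\gB)/\vol(\gB)$. Use $\bar\psi\le1$ inside $\gB$ and integrate over spheres outside it. The conditional mean of $Y_j$ is at most
\begin{equation}\label{eq:split}
\rho_0\int_{\gB_V}\int_\gC\bar\psi(a,|w|)\,dw\,da\le\rho_0\vol(\gC\cap\gB)\Big(\vol(\gB_V)+\frac1{\rho_0\vol(\gB)}\Big).
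\end{equation}
Since $\dim V=o(n)$, Stirling's formula shows that the last factor is at most $e^{o(n)}$.

By \eqref{eq:G}, every $w\in\gC\cap\gB$ satisfies $w^\top(G'+\theta^{-1}\Id)w\le n+n^{2/3}$. The eigenvalues of this matrix lie in $[1,1+L^2]$. Rounding changed each by at most $1/b$, and restricting to $V^\perp$ deletes $o(n)$ of them. So its determinant on $V^\perp$ is $\det(G+\theta^{-1}\Id)e^{o(n)}$. The volume of the ellipsoid gives
\[
\vol(\gC\cap\gB)\le(2\pi e)^{n/2}D^{n/2}e^{-R+o(n)}=\rho_0^{-1}e^{-R+o(n)}.
\]
Substituting in \eqref{eq:split} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(a)]
We apply Proposition~\ref{prop:master} with $N=\lfloor e^{I_A-\epsilon n/2}\rfloor$ and $s^2=(\tr\Sigma_0-\epsilon n)_+$. Here $K,M\le e^{o(n)}$, and $R\le I_A$ gives $MKT/N\to0$. Among balls of a given radius, a Gaussian measure gives the most mass to the one centered at its mean. So Chebyshev's inequality gives $\delta_2=o(1)$.

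Let $\gE$ be the set of points of $O(c_0+\gK)$ at which the Lebesgue density of $\pi_{A,y}$ is at most $\rho_0e^{n^{2/3}}$. By Chebyshev's inequality again, $\pi_{A,y}(\gE)=1-o(1)$.

Let $\phi$ be small. On $\gX$ we have $\varphi\ge(2\pi e)^{-n/2}e^{-n^{2/3}}$, so
\[
\int\phi\,dx\le(2\pi e)^{n/2}e^{n^{2/3}}K/N\le\rho_0^{-1}e^{\epsilon n/2+o(n)}.
\]
Thus Lemma~\ref{lem:cylinder} applies to $\psi=e^{-0.6\epsilon n}\phi$, conditionally on $y$. Take $k=\lceil\sqrt{B+n}\rceil=o(n)$. By Markov's inequality,
\[
\pi_{A,y}(\phi\one_\gE)\le e^{-R+0.7\epsilon n+n^{2/3}}
\]
except with $\PP_0$-probability $e^{-k(0.1\epsilon n-o(n))}$. Since $B+\log T=o(kn)$, this holds for $Te^B$ functions at once with probability $1-o(1)$. As $T\le e^{R-\epsilon n}$, we may take $\delta_1=o(1)$.

The proposition, together with $\PP(x\in\gE)\to1$, gives $\PP(|\hat x-x|\le s)\to0$. On the other hand, $\log\Lambda(x)\ge I_A-\epsilon n/4$ with probability tending to one, so \eqref{eq:ideal} gives $\PP(x'\ne x)\to0$. Choose a realization of $p$ for which the sum of these two probabilities is at most its mean. For this prior, \eqref{eq:compare} gives $\E_A\err(p,A)\to1$.
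\end{proof}

For the upper bound we recall the covering estimate of rate--distortion theory \citep[Section~10.5]{cover2006}. Let $(Z,\xi)$ have a joint law $\PP'$ with density $e^\imath$ with respect to the product of its marginals. Let $\xi_1,\dots,\xi_J$ be independent copies of $\xi$, independent of $Z$. For every set $\mathcal G$ and $b>0$,
\begin{equation}\label{eq:cover}
\PP\big((Z,\xi_j)\notin\mathcal G\text{ for all }j\big)\le\PP'(\mathcal G^c)+\PP'(\imath>\log J-b)+\exp(-e^b).
\end{equation}
Indeed, put $\beta=\PP'(\mathcal G,\ \imath\le\log J-b\mid Z)$. Given $Z$, each index succeeds with probability at least $\beta e^b/J$, and $\exp(-\beta e^b)\le1-\beta+\exp(-e^b)$ by convexity.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(b)]
The grid has $e^{O(n\log n)}$ points, and $|u_j-\tilde u_j|\le1/2$. By the choice of $a$,
\begin{equation}\label{eq:flat}
e^{I_A+\delta n}\le a\ell_u\le e^{I_A+O(\delta n)}\qquad\text{on }\gS_\delta(u).
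\end{equation}
We bound the two terms of Lemma~\ref{lem:envelope}. All estimates are uniform in $p$ and in $x\in\gX$.

\emph{Step 1: The mass of the envelope.} An index that survives step 2 of the algorithm is kept with probability $p_{u_j}(\gS_\delta(u_j))$. Given $u_j$, its expected contribution to $p(h)$ is therefore
\[
a\,p(\ell_{u_j})\,p_{u_j}(\gS_\delta(u_j))=a\,p(\ell_{u_j}\one_{\gS_\delta(u_j)})\le e^{I_A+O(\delta n)}p(\gS_\delta(u_j)).
\]
Fix $x\in\gX$. If $j$ survives step 2 and $x\in\gS_\delta(u_j)$, then $\langle x,\tilde u_j\rangle\ge n-O(\delta n)$, because $(1-D)^{-1}-\sigma^2=1$. The cosine of the angle between $x$ and $\tilde u_j$ is then at least $\sqrt{1-D}-O(\delta)$. Under $\PP_0$ the direction of $\tilde u_j$ is uniform, since $O$ is independent of $(c_0,\xi_j)$. A cap with cosine at least $\lambda\ge0$ has measure at most $(1-\lambda^2)^{(n-1)/2}$. So this event has probability at most $D^{n/2}e^{O(\delta n)}=e^{-I_A+O(\delta n)}$. Integrating over $x\sim p$ and summing over $j$ gives
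\begin{equation}\label{eq:mass}
\E_0p(h)\le e^{R+O(\delta n)}.
\end{equation}

\emph{Step 2: One candidate resembles a noisy copy of the signal.} Now let $y$ follow \eqref{eq:model}, and condition on $x\in\gX$. The vector $x_0=O^\top x$ is uniform on a sphere. Rescale it to an independent $\chi_n$-distributed length to obtain a standard Gaussian vector $\tilde x$. Then $|\tilde x-x_0|=o(\sqrt n)$ in probability. Put $\tilde y=A_0\tilde x+z$ and $\tilde c=\Sigma_0A_0\tilde y$. These are within $o(\sqrt n)$ of $y$ and $c_0$. In particular, \eqref{eq:info} gives
\begin{equation}\label{eq:Lam}
\log\Lambda(x)=I_A+o(n)\quad\text{in probability}.
\end{equation}

The vectors $\tilde c\sim\gN(0,\Id-\Sigma_0)$ and $\tilde x-\tilde c\sim\gN(0,\Sigma_0)$ are independent. Apply \eqref{eq:cover} with $Z=(\tilde c,\tilde x)$ and $b=\delta n/2$. Let $\PP'$ be the law under which $\tilde x=\tilde c+\xi+\xi'$ with independent summands, where $\xi\sim\gN(0,(\Sigma_0-\theta\Id)_+)$ and $\xi'\sim\gN(0,\min\{\Sigma_0,\theta\Id\})$. As in \eqref{eq:info}, $\imath$ has mean $R$ and variance at most $n$ under $\PP'$. Let $\mathcal G$ be the event that $|\tilde c+\xi|^2$ and $\langle\tilde c+\xi,\tilde x\rangle$ are both within $n^{2/3}$ of their common mean $n(1-D)$. The right side of \eqref{eq:cover} tends to zero.

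Let $j_0$ be the first index for which $\mathcal G$ holds, or $1$ if there is none. Write $\tilde u_{j_0}=s_1x/|x|+s_2\mathbf e$, with $s_2\ge0$ and $\mathbf e$ a unit vector orthogonal to $x$. With probability $1-o(1)$ we have $|\tilde u_{j_0}|^2=n/(1-D)+o(n)$ and $\langle\tilde u_{j_0},x\rangle=n+o(n)$, that is,
\begin{equation}\label{eq:coords}
s_1=(1+o(1))\sqrt n,\qquad s_2=(1+o(1))\,\sigma\sqrt n .
\end{equation}
On this event, $j_0$ survives step 2 and $x\in\gS_\delta(u_{j_0})$. The vector $c_0+\xi_{j_0}$ depends on $O$ only through $x_0$. Given $x_0$, the law of $O$ is invariant under left multiplication by rotations that fix $x$. So $\mathbf e$ is uniform and independent of $(s_1,s_2)$.

\emph{Step 3: This candidate is kept.} Extend $\ell_u$ and $p_u$ to all $u\in\R^n$, and put $f_\delta(u)=p_u(\gS_\delta(u)^c)$. The test in step 3 of the algorithm rejects $j_0$ with conditional probability $f_\delta(u_{j_0})$. We compare $u_{j_0}$ with $U=x+\sigma z'$, where $z'$ is an independent standard Gaussian vector. When $x\sim p$, the conditional law of $x$ given $U$ is $p_U$. Hence
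\begin{equation}\label{eq:bayes}
\E f_{\delta/2}(U)=\PP\big(x\notin\gS_{\delta/2}(U)\big)\le2e^{-c_3n},\qquad c_3=c_3(\delta,L)>0 .
\end{equation}

Given $x$, we may realize $U$ as $S_1x/|x|+S_2\mathbf e$ with the same $\mathbf e$. Here $S_1\sim\gN(|x|,\sigma^2)$ and $S_2\sim\sigma\chi_{n-1}$ are independent of each other and of $(s_1,s_2,\mathbf e)$. For $(s_1,s_2)$ as in \eqref{eq:coords}, their densities show that $|S_1-s_1|,|S_2-s_2|\le1/4$ with probability at least $e^{-o(n)}$. In that case $|U-u_{j_0}|\le1$. Then $|\log(\ell_{u_{j_0}}/\ell_U)|=O(\sqrt n)$ on $\gX$, and $\gS_{\delta/2}(U)\subset\gS_\delta(u_{j_0})$. So $f_\delta(u_{j_0})\le e^{O(\sqrt n)}f_{\delta/2}(U)$. It follows that
\[
\PP(j_0\text{ is not kept}\mid x)\le o(1)+e^{o(n)}\,\E[f_{\delta/2}(U)\mid x].
\]
Averaging over $x\sim p$ and using \eqref{eq:bayes}, we see that $j_0$ is kept with probability $1-o(1)$.

By \eqref{eq:flat} and \eqref{eq:Lam}, we conclude that $\PP(h(x)<\Lambda(x))\to0$. Choose $\delta<\epsilon/2$ so small that the exponent in \eqref{eq:mass} is at most $R+\epsilon n/2$. Then $S=T-2J\ge T/2$, and Lemma~\ref{lem:envelope} bounds the error by $o(1)+4e^{-\epsilon n/2}$.
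\end{proof}

\end{document}
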